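\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{\bf Cyclic Mutual Information and the Sample Cost of the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon's mutual information can be infinite on countable alphabets, and estimating it on a $k\times k$ table takes nearly $k^2$ observations. This paper determines how much of that cost is due to the chain rule. For each integer $m\ge1$ we construct a cyclic mutual information that vanishes exactly under independence, obeys data processing, is additive, equals Shannon's entropy when the two variables coincide, and satisfies the chain rule as an inequality with a factor $m$. Its plug-in estimator reaches any fixed accuracy on every $k\times k$ table from $O(k^{1+1/m})$ observations. Every measure with these properties needs $\Omega(k^{1+1/m}/\ln^2k)$ observations, whatever the estimator. A R\'enyi-type variant keeps the first three properties, is finite for all distributions, and needs $O(k^{1+3/(2m)})$ observations. The first two properties alone force $\Omega(k)$ observations at small fixed accuracy and, given continuity, rule out any universal rate on countable alphabets. Under a tail condition, the plug-in estimator of the Shannon-type version is asymptotically normal.
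\end{abstract}

\section{Introduction}

Mutual information \cite{shannon} is the standard measure of dependence between categorical variables, and it underlies feature selection and tree-based learning. It vanishes only under independence, cannot be raised by processing either variable, and adds over independent pairs. It also reduces to entropy when the variables coincide, and it obeys the chain rule.

On large alphabets, however, it is hard to use. It may be infinite, and no estimator converges at a universal rate \cite{ak}. On a $k\times k$ table the best estimators use about $k^2/\ln k$ observations \cite{vv,jvhw,wy}, which leaves very sparse tables out of reach. Zhang \cite{zhang} obtained an everywhere finite entropy and mutual information by passing to the conditional distribution of total collision (CDOTC). Zhang and Shi \cite{zs} studied assumption-free asymptotic normality for that entropy and named mutual information as the next target. A test aimed at sparse tables followed \cite{zz}. But the mutual information of the CDOTC violates data processing (Example~\ref{ex-gmi}). It remains to ask which properties of mutual information can be kept, and at what statistical cost.

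Several earlier measures meet part of the need. R\'enyi-type mutual informations of order below one \cite{lp,th} are always finite. The singular values of the normalized table multiply over independent pairs and decrease under processing \cite{wit,ku}. The logarithms of their power sums are therefore additive and monotone, but they are discontinuous already on $2\times2$ tables. The additive monotone measures dual to strong data processing \cite{bg} vanish on all sufficiently weakly dependent pairs. Recently, Kong \cite{kong} studied whether data processing is compatible with exactly unbiased estimation, and Gates \cite{gates} approximated mutual information by collision statistics. We know of no earlier additive measure that obeys data processing, characterizes independence, and has been shown to be estimable from $k^{1+\delta}$ observations for small $\delta$.

This paper constructs such measures by replacing the total collision with a closed chain of partial collisions. The main result is an exact trade-off: relaxing the chain rule by an integer factor $m$ lowers the best possible sample exponent from $2$ to $1+1/m$, with all the other listed properties retained. We also show that assumption-free inference of the kind sought in \cite{zs} is impossible for any continuous measure that characterizes independence and obeys data processing.

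The construction extends the variational definition of \cite{lp,th}, and the entropy maximization in \eqref{maxent} occurs in Szegedy's work on sparse graph limits \cite{szegedy}. The lower bounds adapt moment matching \cite{vv,wy}, the second moment method for planted partitions \cite{mns}, and the slow-rate constructions of \cite{ak}.

Section 2 gives the definitions and results. Section 3 compares two plug-in estimators on a sparse table. Section 4 discusses limitations, and Section 5 contains the proofs.

\section{Main Results}

Let $(X,Y)$ have distribution $p=\{p_{xy}\}$ on a product $\mathscr X\times\mathscr Y$ of countable alphabets, with marginals $p_X=\{p_{x\cdot}\}$ and $p_Y=\{p_{\cdot y}\}$. Write $H$ and $I$ for Shannon's entropy and mutual information, and $H_\beta$ for R\'enyi's entropy. A dependence measure is a function $F(X;Y)=F(p)\in[0,\infty]$. Consider the following properties.
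\begin{itemize}
\item[(P1)] $F(X;Y)=0$ if and only if $X$ and $Y$ are independent.
\item[(P2)] $F(X';Y')\le F(X;Y)$ whenever $X'-X-Y-Y'$ is a Markov chain.
\item[(P3)] $F(X,X';Y,Y')=F(X;Y)+F(X';Y')$ if $(X,Y)$ is independent of $(X',Y')$.
\item[(P4)] $F(X;X)=H(X)$.
\item[(C$_m$)] $F(X,Z;Y)\le F(X;Y)+m\,I(Z;Y\mid X)$ for all $X,Y,Z$.
\end{itemize}
Properties (P2), (P4) and (C$_1$) force $F=I$ on finite alphabets; see \eqref{sandwich}. Thus $m$ measures the departure from Shannon's chain rule.

For a nonnegative matrix $A$ on $\mathscr X\times\mathscr Y$ and an integer $m\ge1$, the Schatten norm $\|A\|_{2m}$ is given by
\[
\|A\|_{2m}^{2m}=\tr(AA^\top)^m=\sum_{x_1,y_1,\dots,x_m,y_m}\ \prod_{i=1}^mA_{x_iy_i}A_{x_{i+1}y_i},\qquad x_{m+1}=x_1 .
\]
It is nondecreasing in each entry and dominates the operator norm $\|A\|_\op$. The entrywise product is denoted by $\circ$, and $\langle A,B\rangle=\sum A_{xy}B_{xy}$.

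\begin{Definition}[Conditional Distribution of Cyclic Collision]\label{def-cc}
For $0<\|A\|_{2m}<\infty$, the $m$-th order conditional distribution of cyclic collision is
\[
A^{(m)}=\frac{A\circ\big[(AA^\top)^{m-1}A\big]}{\|A\|_{2m}^{2m}} .
\]
\end{Definition}

To see the meaning, let $A$ be a probability table, draw $2m$ independent cells, and place them around a circle. Condition on neighbors sharing a column and a row in alternation. Each cell then has law $A^{(m)}$. For $m=1$ this is the second order CDOTC.

\begin{Definition}[Cyclic Mutual Information]
A triple $(\mu,\nu,A)$ is \emph{admissible} if $\mu$ and $\nu$ are nonnegative vectors on $\mathscr X$ and $\mathscr Y$ with sums at most $1$, $A\ge0$ entrywise, and $\|A\|_{2m}\le1$. Its \emph{table} is $r_{xy}=\sqrt{\mu_x\nu_y}\,A_{xy}$. For $1/2<\alpha\le1$, define
\[
I_{m,\alpha}(X;Y)=2m\,\min_{(\mu,\nu,A)}D_\alpha(p\|r),\qquad I_m=I_{m,1},
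\]
where $D_\alpha(p\|r)=\frac1{\alpha-1}\ln\sum p^\alpha r^{1-\alpha}$ for $\alpha<1$, and $D_1(p\|r)=D(p\|r)=\sum p\ln(p/r)$.
\end{Definition}

The minimum is attained. When $I_m$ is finite, its minimizer is unique and satisfies $\mu=p_X$, $\nu=p_Y$ and $A^{(m)}=p$ (Lemmas~\ref{lem-exist} and \ref{lem-opt}). Thus $p$ is read as the collision distribution of a latent matrix $A$, which is found by convex optimization.

\begin{Example}[The first order]
For $m=\alpha=1$ we get $A_{xy}=\sqrt{p_{xy}}$, so $I_1=I$. For $\alpha<1$, optimizing $A$ by H\"older's inequality shows that $I_{1,\alpha}$ is the measure $\min_{\mu,\nu}D_{\alpha'}(p\|\mu\times\nu)$ of \cite{lp,th}, with $\alpha'=2\alpha/(1+\alpha)$.
\end{Example}

\begin{Example}[Correlated signs]\label{ex-sign}
Let $p_{xy}=(1+\rho xy)/4$ for $x,y\in\{-1,1\}$ and $0\le\rho\le1$. Then $A_{xy}\propto1+txy$, where $t\in[0,1]$ solves $\rho=(t+t^{2m-1})/(1+t^{2m})$, and
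\[
I_m=\ln(1+t^{2m})+2m\sum_{x,y}p_{xy}\ln\frac{1+\rho xy}{1+txy}.
\]
For $m\ge2$ this is asymptotic to $\rho^{2m}$ as $\rho\to0$.
\end{Example}

\begin{Example}[Total collision violates (P2)]\label{ex-gmi}
Let $X=Y$ have law $(3/4,1/4)$. The second order CDOTC, which is proportional to $p_{xy}^2$, has mutual information $H(0.9,0.1)$. Splitting the first letter of $X$ into nine equally likely letters, by independent noise, raises this to $\ln2$.
\end{Example}

\begin{Definition}[Plug-in Estimator and Sample Complexity]
Let $\hat p$ be the empirical table of $n$ independent observations from $p$. The plug-in estimator is $\hat I_{m,\alpha}=I_{m,\alpha}(\hat p)$. For any $F$, let $n_F(k,\varepsilon)$ be the least $n$ for which some estimator is within $\varepsilon$ of $F(p)$ with probability at least $2/3$, for every $k\times k$ table $p$. The \emph{sample exponent} of $F$ is
\[
\sup_{\varepsilon>0}\ \limsup_{k\to\infty}\frac{\ln n_F(k,\varepsilon)}{\ln k}.
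\]
\end{Definition}

From here on, $m\ge1$ is an integer, $1/2<\alpha\le1$, and
\[
K=k^{\,1+(1+\alpha)/(2m\alpha)} .
\]
Thus $K=k^{1+1/m}$ for $\alpha=1$, and always $K\le k^{1+3/(2m)}$.

\begin{Theorem}\label{thm-prop}
On countable alphabets the following hold.
\begin{itemize}
\item[(a)] $I_{m,\alpha}$ is symmetric in $X,Y$ and satisfies (P1), (P2) and (P3).
\item[(b)] For $\alpha<1$, $I_{m,\alpha}$ is finite and $\ell^1$-continuous at every $p$, so $\hat I_{m,\alpha}$ is strongly consistent for every $p$. Moreover, $I_{m,\alpha}(X;X)=H_\beta(X)$ with $\beta=2m\alpha/(2m\alpha-1+\alpha)>1$.
\item[(c)] $I_m$ satisfies (P4) and (C$_m$). On finite alphabets,
\begin{equation}\label{maxent}
I_m(X;Y)=\max H(X_1,Y_1,\dots,X_m,Y_m)-mH(X\mid Y)-mH(Y\mid X),
\end{equation}
where every $(X_i,Y_i)$ and $(X_{i+1},Y_i)$ must have law $p$, with $X_{m+1}=X_1$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm-upper}
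There is $C=C(m,\alpha)$ such that, for every $k\times k$ table $p$, every $n$ and every $0<\varepsilon\le1$,
\[
P\big(|\hat I_{m,\alpha}-I_{m,\alpha}|>\varepsilon\big)\le\frac C\varepsilon\Big(\frac Kn\Big)^{\alpha/2}.
\]
For $\alpha=1$ and $n\ge K$, also $\E|\hat I_m-I_m|\le C\sqrt{k^{1+1/m}/n}$.
\end{Theorem}

\begin{Theorem}\label{thm-lower}
For every $\varepsilon>0$ there is $c=c(m,\alpha,\varepsilon)>0$ such that, for all large $k$:
\begin{itemize}
\item[(a)] every $F$ satisfying (P2), (P4) and (C$_m$) has $n_F(k,\varepsilon)\ge c\,k^{1+1/m}/\ln^2k$;
\item[(b)] $F=I_{m,\alpha}$ has $n_F(k,\varepsilon)\ge cK/\ln^2k$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm-nogo}
Let $F$ satisfy (P1) and (P2) and be finite on finite tables. Let $d>0$ be its value when $X=Y$ is a fair bit.
\begin{itemize}
\item[(a)] If $\varepsilon<d/2$ and $k$ is even, then $n_F(k,\varepsilon)>k/5$.
\item[(b)] Suppose that $F$ is continuous on $3\times2$ tables. For any estimators $\hat F_n$ and any positive $\varepsilon_n\to0$, there is a distribution $p$, with $\mathscr X$ countable and $Y$ binary, such that $|\hat F_n-F(p)|/\varepsilon_n\to\infty$ almost surely along a deterministic subsequence.
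\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor}
The least sample exponent of a measure satisfying (P1)--(P4) and (C$_m$) is $1+1/m$, and the plug-in estimator of $I_m$ attains it. Among everywhere finite measures satisfying (P1)--(P3), the infimum of the sample exponents is $1$.
\end{Corollary}

By Theorem~\ref{thm-nogo}(b), a central limit theorem must restrict the distribution.

\begin{Theorem}\label{thm-clt}
Let $\alpha=1$ and $\sum\sqrt{p_{xy}}<\infty$. Let $r$ be the optimal table and put
\[
\sigma_m^2=4m^2\sum_{x,y}p_{xy}\ln^2(p_{xy}/r_{xy})-I_m^2 .
\]
Then $\sqrt n(\hat I_m-I_m)\xrightarrow{d}N(0,\sigma_m^2)$. If $\sigma_m>0$ and $\hat\sigma_m$ is the same quantity computed from $\hat p$, then $\sqrt n(\hat I_m-I_m)/\hat\sigma_m\xrightarrow{d}N(0,1)$.
\end{Theorem}

\section{A Sparse-Table Calculation}

The gain can be checked by hand at a finite sample size. Let $X$ and $Y$ be independent and uniform on $k$ letters, so that $I=I_2=0$. Each empirical marginal entropy has mean at least $\ln k-k/n$, and the empirical joint entropy is at most $\ln n$. Hence
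\[
\E\hat I_1\ge\ln(k^2/n)-2k/n .
\]
For $m=2$, uniform $\mu,\nu$ and $A=\hat p/\|\hat p\|_4$ give $\hat I_2\le\ln(k^4\|\hat p\|_4^4)$. Here $\|\hat p\|_4^4$ is the probability that four draws with replacement from the sample form a cyclic collision. Summing over the fifteen patterns of coincidence among the four sample indices gives
\[
\E\hat I_2\le\frac{4k+2}{n}+\frac{2k^3+5k^2}{n^2}+\frac{k^4}{n^3}.
\]
Take $k=10^4$ and $n=10^7$, so that at least nine cells in ten are empty. The mean error is then at least $2.30$ for Shannon's plug-in estimator and at most $0.025$ for $\hat I_2$.

\section{Discussion}

The nearly quadratic cost of mutual information is not forced by (P1)--(P4). Permitting a factor $2$ in the chain rule already lowers the exponent to $3/2$, and no bias correction is needed. Taking $\alpha$ slightly below $1$ makes the measure finite everywhere, at an arbitrarily small increase in the exponent. Shannon's entropy on the diagonal is then replaced by a R\'enyi entropy.

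The measure $I_m$ is not an approximation to $I$. Example~\ref{ex-sign} shows that it responds less to weak dependence as $m$ grows, so small orders seem the natural choice. Theorem~\ref{thm-clt} gives the intervals $\hat I_m\pm z\hat\sigma_m/\sqrt n$, with $z$ a normal quantile. These are justified only for a fixed distribution with $\sigma_m>0$, which excludes independence.

Three questions remain open: the correct power of $\ln k$ between Theorems~\ref{thm-upper} and \ref{thm-lower}, the trade-off for non-integer $m$, and whether a single measure satisfying (P1)--(P3) has exponent exactly $1$.

\section{Proofs}

Throughout, $\gamma=1-\alpha<1/2$ and $\theta=\gamma/\alpha<1$. Constants $C$ depend only on $m$ and $\alpha$ and may change between occurrences. Ratios involving $p$ are taken on its support. For $\alpha<1$ put
\[
S=S(p)=\max_{(\mu,\nu,A)}\sum p^\alpha r^\gamma=\exp\Big(-\frac{\gamma}{2m}I_{m,\alpha}\Big).
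\]
Besides H\"older's inequality for Schatten norms, we use one known matrix inequality.

\begin{Lemma}[Noncommutative Khintchine inequality \cite{lust}]\label{lem-nck}
For fixed matrices $Z_i$ and independent fair signs $\xi_i$,
\[
\E\Big\|\sum_i\xi_iZ_i\Big\|_{2m}^{2m}\le C\Big[\tr\Big(\sum_iZ_iZ_i^\top\Big)^m+\tr\Big(\sum_iZ_i^\top Z_i\Big)^m\Big].
\]
\end{Lemma}

The idea for Theorem~\ref{thm-upper} is to transfer a truncated optimal matrix to the observed cells. The sampling noise is then small in Schatten norm long before it is small cell by cell. Four more lemmas are needed.

\begin{Lemma}[Existence]\label{lem-exist}
Every admissible table has $\sum r\le\|A\|_\op\le1$. The minimum defining $I_{m,\alpha}$ is attained, and $I_{m,\alpha}\uparrow I_m$ as $\alpha\uparrow1$.
\end{Lemma}

\begin{Lemma}[Optimality]\label{lem-opt}
For an admissible triple with $D_\alpha(p\|r)<\infty$, let $G=(AA^\top)^{m-1}A$. Let $q$ be the distribution proportional to $p^\alpha r^\gamma$, with $q=p$ if $\alpha=1$. The triple is optimal if and only if $r>0$ on the support of $p$ and
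\begin{equation}\label{kkt}
\mu=q_X,\qquad\nu=q_Y,\qquad A\circ G=q .
\end{equation}
In that case $A$ has the same support as $p$, and $\langle G,A'\rangle\le\|A'\|_{2m}$ for every $A'$. For $\alpha=1$ the optimal triple is unique.
\end{Lemma}

\begin{Lemma}[Expansion]\label{lem-exp}
Let $\alpha=1$ and $I_m<\infty$, and put $\iota=\ln(p/r)$ for the optimal table. Then $p\iota^2\le3\sqrt p$ in every cell. If $\hat A$ is the optimal matrix for $\hat p$, then
\begin{equation}\label{expand}
\frac{\hat I_m}{2m}-\sum\hat p\,\iota
=D(\hat p\|G\circ\hat A)-\tfrac12D(\hat p_X\|p_X)-\tfrac12D(\hat p_Y\|p_Y)\le D(\hat p\|p),
\end{equation}
and $D(\hat p\|G\circ\hat A)\ge\sum\big(\hat p^{1/2}-(G\circ\hat A)^{1/2}\big)^2\ge0$.
\end{Lemma}

\begin{Lemma}[Sampling noise]\label{lem-noise}
Let $p$ be a $k\times k$ table and $0<b\le2n$. Suppose that $0\le B_{xy}\le b$ and that all row and column sums of $\{p_{xy}B_{xy}^2\}$ are at most $b$. Then
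\[
\E\|(\hat p-p)\circ B\|_{2m}^{2m}\le Ck(b/n)^m .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem-exist}]
The first claim follows from $\sum r=\sqrt\mu^{\,\top}A\sqrt\nu$. All coordinates of an admissible triple lie in $[0,1]$, so by Fatou's lemma the triples form a compact set under coordinatewise convergence. For $\alpha<1$ and any set $E$ of cells,
\begin{equation}\label{holder}
\sum_Ep^\alpha r^\gamma\le p(E)^\alpha r(E)^\gamma\le p(E)^\alpha .
\end{equation}
Hence $\sum p^\alpha r^\gamma$ is continuous on this compact set, and the optimum is attained. Also $D_\alpha(p\|r)=-\ln\|r/p\|_{L^\gamma(p)}$ increases to $D(p\|r)$ as $\gamma\downarrow0$. For increasing continuous $[0,\infty]$-valued functions on a compact set, the limit attains its minimum, and this is the limit of the minima.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-opt}]
Take an optimal triple. Positivity is clear for $\alpha=1$. If $\alpha<1$ and $p_{xy}>0=r_{xy}$, mix the triple, with weight $t$, with the triple of unit masses at $x$, $y$ and $(x,y)$. The sum $\sum p^\alpha r^\gamma$ becomes at least $(1-t)^{2\gamma}S+p_{xy}^\alpha t^{2\gamma}$. This exceeds $S$ for small $t$ because $2\gamma<1$, a contradiction.

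Since $D_\alpha(p\|cr)=D_\alpha(p\|r)-\ln c$, all three constraints are tight. The triple therefore minimizes the scale-invariant function
\[
D_\alpha(p\|r)+\tfrac12\ln\textstyle\sum\mu+\tfrac12\ln\sum\nu+\ln\|A\|_{2m}.
\]
Multiplying $r$ by $e^t$ on a set $E$ changes $D_\alpha$ at rate $-q(E)$ at $t=0$. Multiplying a single $\mu_x$, $\nu_y$ or $A_{xy}$ by $e^t$ and differentiating thus gives \eqref{kkt}.

Conversely, assume positivity and \eqref{kkt}. Then $\|A\|_{2m}^{2m}=\langle A,G\rangle=1$, so $\|G\|_{2m/(2m-1)}=1$ and $\langle G,A'\rangle\le\|A'\|_{2m}$. The supports agree because $q_{xy}\ge A_{xy}^{2m}$. For any admissible $(\mu',\nu',A')$, each of $\mu'/\mu$, $\nu'/\nu$ and $A'/A$ has $q$-mean at most $1$. By H\"older's inequality, so does
\[
\sqrt{r'/r}=(\mu'/\mu)^{1/4}(\nu'/\nu)^{1/4}(A'/A)^{1/2}.
\]
Jensen's inequality gives $\sum q(r'/r)^\gamma\le1$ and $\sum q\ln(r'/r)\le0$. These are the optimality statements for $\alpha<1$ and $\alpha=1$ respectively. For $\alpha=1$, equality forces $r'=r$ on the support, and \eqref{kkt} then gives uniqueness.
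\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-exp}]
By \eqref{kkt}, $\iota_{xy}=\ln\big(G_{xy}/\sqrt{p_{x\cdot}p_{\cdot y}}\big)$. The numerator and denominator both lie in $[p_{xy},1]$, so $p\iota^2\le p\ln^2p\le3\sqrt p$. The equality in \eqref{expand} follows by substitution, since the optimal vectors for $\hat p$ are its marginals. The inequality is $\hat I_m\le2mD(\hat p\|r)$. The last claim follows from $\langle G,\hat A\rangle\le1$ and $-\ln z\ge2(1-\sqrt z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-noise}]
Let $Z_i$ be the matrix whose only nonzero entry is $B_{xy}/n$, at the $i$-th observed cell $(x,y)$. Symmetrize $\sum(Z_i-\E Z_i)$ and apply Lemma~\ref{lem-nck} given the sample. Both $\sum Z_iZ_i^\top$ and $\sum Z_i^\top Z_i$ are diagonal. Each diagonal entry $V$ is a sum of independent variables in $[0,2b/n]$, with $\E V\le b/n$. Hence $\E\exp(nV/(2b))\le e$, and $\E V^m\le C(b/n)^m$. There are $2k$ such entries.
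\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-prop}]
(a) Symmetry is clear. Since $\sum r\le1$, we have $D_\alpha(p\|r)\ge0$, with equality only for $r=p$. In that case $1=\sum r\le\|A\|_\op\le\|A\|_{2m}\le1$. So $A$ has rank one, and hence so does $p$, which means independence. Conversely, under independence $(p_X,p_Y,\sqrt p)$ is admissible and has table $p$. This proves (P1).

By Lemma~\ref{lem-exist}, it suffices to prove (P2) and (P3) for $\alpha<1$. Given a channel $\lambda(x'|x)$ and an admissible triple, put
\[
\mu'_{x'}=\sum_x\lambda(x'|x)\mu_x,\qquad J_{x'x}=\lambda(x'|x)\sqrt{\mu_x/\mu'_{x'}},
\]
with $0/0=0$. Cauchy--Schwarz gives $(Jz)_{x'}^2\le\sum_x\lambda(x'|x)z_x^2$, so $\|J\|_\op\le1$. Thus $(\mu',\nu,JA)$ is admissible, and its table is the image of $r$ under the channel. Passing both $p$ and $r$ through the channel cannot decrease $\sum p^\alpha r^\gamma$, by H\"older's inequality. With symmetry, this proves (P2).

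The conditions of Lemma~\ref{lem-opt} are preserved by tensor products. So the tensor product of two optimal triples is optimal, which proves (P3).

(b) A triple concentrated on one cell shows $S\ge\max p_{xy}^\alpha>0$. From $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ and H\"older's inequality, $|S(p)-S(p')|\le(\sum|p-p'|)^\alpha$. This gives finiteness and continuity. Consistency follows because $\hat p\to p$ in $\ell^1$ almost surely.

If $X=Y$ has law $\{p_x\}$, take $\mu_x=\nu_x=p_x^\beta/\sum p^\beta$ and $A=\operatorname{diag}(\mu_x^{1/(2m)})$. As $\alpha+\beta\gamma(1+\frac1{2m})=\beta$, this triple satisfies \eqref{kkt}. It gives $S=(\sum p^\beta)^{\alpha/\beta}$, that is, $I_{m,\alpha}=H_\beta$.

(c) Letting $\alpha\uparrow1$ in (b) proves (P4). For (C$_m$), take an optimal triple for $(X,Y)$ and set
\[
\mu'_{(x,z)}=\mu_x\,p(z|x),\qquad A'_{(x,z),y}=A_{xy}\sqrt{p(z|x,y)},
\]
reading undefined conditional probabilities as $0$. By Cauchy--Schwarz, $A'^\top A'\le A^\top A$ entrywise, so $(\mu',\nu,A')$ is admissible. Its table satisfies
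\[
\ln\frac{p_{xzy}}{r'_{(x,z),y}}=\ln\frac{p_{xy}}{r_{xy}}+\frac12\ln\frac{p(z|x,y)}{p(z|x)} .
\]
Taking expectations and multiplying by $2m$ gives (C$_m$).

Finally, for the optimal $A$, the law $\prod_iA_{x_iy_i}A_{x_{i+1}y_i}$ has all $2m$ neighboring marginals equal to $p$, by \eqref{kkt}. Its entropy is $-2m\sum p\ln A$. By Gibbs' inequality, no law with these marginals has more entropy. Substituting into $I_m=2mD(p\|r)$ gives \eqref{maxent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
We may assume $\Delta:=\sqrt{K/n}\le1$. Fix an optimal triple for $p$, with $r,q,G$ as in Lemma~\ref{lem-opt}. Put $g=q/p$ and $\kappa=S^{-1/\alpha}$, with $\kappa=1$ if $\alpha=1$. Theorem~\ref{thm-prop} gives $I_{m,\alpha}(X;Y)\le I_{m,\alpha}(X;X)\le\ln k$, so $\kappa\le k^{\theta/(2m)}$. Since $K=k^{1+1/m+\theta/(2m)}$ and $\theta<1$,
\begin{equation}\label{kappa}
\kappa\,k^{1+1/m}\le K,\qquad\kappa^2k^{1+1/(2m)}\le K .
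\end{equation}
For $\alpha<1$ we have $g=(r/p)^\gamma/S$. Consequently, using Jensen's inequality for the second bound,
\begin{equation}\label{gmom}
\sum qg^{1/\theta}=S^{-1/\gamma}\sum r\le\kappa^{1/\theta},\qquad\sum pg^2=\sum qg\le\kappa .
\end{equation}

\emph{Step 1: a trial triple for $\hat p$.} Define vectors $u,v$ by
\[
\binom uv=\sum_{j\ge0}2^{-j}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}^{j}\binom{k^{-1/2}\mathbf 1}{k^{-1/2}\mathbf 1}.
\]
Their entries are at least $k^{-1/2}$, and their Euclidean norms are at most $2$. Entrywise, $Av\le2u$ and $A^\top u\le2v$. On the support of $p$ put
\[
w_{xy}=\frac{A_{xy}u_xv_y}{\kappa p_{xy}},\qquad f=\min\Big(1,\frac1{\Delta w}\Big),\qquad B_{xy}=\frac{f_{xy}A_{xy}}{p_{xy}},
\]
and put $B=0$ elsewhere. Write $w=(g/\kappa)(Auv/q)$. H\"older's inequality and \eqref{gmom} give $\sum qw^\alpha\le(u^\top Av)^\alpha\le4$; for $\alpha=1$ this is immediate. Therefore
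\begin{equation}\label{trunc}
\sum q(1-f)\le\sum q\ln(1/f)\le\alpha^{-1}\sum q(\Delta w)^\alpha\le8\Delta^\alpha .
\end{equation}
We have $B_{xy}\le\kappa/(\Delta u_xv_y)\le\kappa k/\Delta$. Using $pB\le A$ and $1/v_y\le kv_y$,
\[
\sum_yp_{xy}B_{xy}^2\le\frac{\kappa k}{\Delta}\,\frac{(Av)_x}{u_x}\le\frac{2\kappa k}\Delta=:b,
\]
and likewise for columns. By \eqref{kappa}, $b/n\le2\Delta k^{-1/m}$. Lemma~\ref{lem-noise} shows that $N=(\hat p-p)\circ B$ has $\E\|N\|_{2m}^{2m}\le C\Delta^m$. Hence $\E\|N\|_{2m}^j\le C\Delta$ for $2\le j\le2m$.

Let $T=\|\hat p\circ B\|_{2m}$, and expand the trace $T^{2m}$ in $p\circ B$ and $N$. Note that $\|p\circ B\|_{2m}\le1$. Terms with exactly one factor $N$ have mean zero, and a term with $j\ge2$ such factors is at most $\|N\|_{2m}^j$. Thus
\begin{equation}\label{T}
\E T\le(\E T^{2m})^{1/(2m)}\le1+C\Delta .
\end{equation}
The triple $(\mu,\nu,\hat p\circ B/T)$ is admissible, with table $\tilde r=\hat pfr/(pT)$.

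\emph{Step 2: the case $\alpha=1$.} The trial table gives
\[
\hat I_m/(2m)\le\sum\hat p\,\big[\iota+\ln(1/f)\big]+\ln T .
\]
So $\E\hat I_m-I_m\le C\Delta$, by \eqref{trunc} and \eqref{T}. For the other direction, Lemma~\ref{lem-exp} gives $\sum p\iota^2\le3k$. Each marginal divergence in \eqref{expand} has mean at most $k/n$, by comparison with chi-square. Hence \eqref{expand} yields
\[
\E(I_m-\hat I_m)_+\le2m\big(\sqrt{3k/n}+k/n\big)\le C\Delta .
\]
Together these give $\E|\hat I_m-I_m|\le C\Delta$, and Markov's inequality finishes this case.

\emph{Step 3: a lower bound on $\hat S=S(\hat p)$ for $\alpha<1$.} Let
\[
U=\sum\hat p\,gf=\langle G,\hat p\circ B\rangle\le T .
\]
By \eqref{trunc} and \eqref{gmom}, $1-8\Delta^\alpha\le\E U\le1$ and $\operatorname{Var}U\le\kappa/n\le\Delta^2$. So $\E|U-1|\le9\Delta^\alpha$. By \eqref{T}, $\E|T-1|\le\E(T-U)+\E|U-1|\le C\Delta^\alpha$. Since $f^\gamma\ge f$, the trial table gives
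\[
\hat S/S\ge UT^{-\gamma}\ge1-|U-1|-|T-1| .
\]
Therefore $\E(1-\hat S/S)_+\le C\Delta^\alpha$.

\emph{Step 4: an upper bound on $\hat S$.} Put $\bar p_x=p_{x\cdot}+1/k$, $\bar p_y=p_{\cdot y}+1/k$ and $s_{xy}=\sqrt{\bar p_x\bar p_y}$. Let $\delta=\Delta^\alpha$ and $G'=G+\delta s$. Every admissible $(\mu',\nu',A')$ has $\langle G',A'\rangle\le1+2\delta$. By H\"older's inequality,
\begin{equation}\label{dual}
\sum\hat p^\alpha r'^\gamma\le(1+2\delta)^\gamma\Big[\sum\hat p\,\big(\sqrt{\mu'\nu'}/G'\big)^\theta\Big]^\alpha .
\end{equation}
Split $\hat p=p+(\hat p-p)$ in the bracket. We have $(\sqrt{\mu\nu}/G)^\theta=(r/q)^\theta=g/\kappa$ and $G'\ge G$. So the first part is at most
\[
\kappa^{-1}\sum q\,(\mu'/\mu)^{\theta/2}(\nu'/\nu)^{\theta/2}\le\kappa^{-1}.
\]
The second part equals $\delta^{-\theta}\phi^\top N'\psi$, where
\[
\phi_x^2=\bar p_x^{\,1-\theta}(\mu'_x)^\theta,\quad\psi_y^2=\bar p_y^{\,1-\theta}(\nu'_y)^\theta,\quad N'=(\hat p-p)\circ B',\quad B'=\frac{(\delta s/G')^\theta}{s}\le\frac1s .
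\]
Both $\phi$ and $\psi$ have squared norm at most $2$, and $N'$ does not depend on the triple. Lemma~\ref{lem-noise} applies to $B'$ with $b=k$ and with $2m$ in place of $m$. With \eqref{kappa}, it gives
\[
\kappa\,\E\|N'\|_\op\le C\kappa\big(k^{1+1/(2m)}/n\big)^{1/2}\le C\Delta .
\]
Maximizing in \eqref{dual} yields $\hat S/S\le(1+2\delta)(1+2\kappa\delta^{-\theta}\|N'\|_\op)$. As $\delta^{-\theta}\Delta=\Delta^\alpha$, we get $\E(\hat S/S-1)_+\le C\Delta^\alpha$.

Finally, $|\hat I_{m,\alpha}-I_{m,\alpha}|>\varepsilon$ implies $|\hat S/S-1|>\varepsilon\gamma/(4m)$. Steps 3 and 4 and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(a) By (P2) and (P4), $F$ vanishes when its first argument is constant, and $F(X,Y;Y)\ge H(Y)$. Apply (C$_m$) once with $Z=Y$ and once starting from a constant first argument. On finite alphabets this gives
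\begin{equation}\label{sandwich}
H(Y)-mH(Y\mid X)\le F(X;Y)\le mI(X;Y).
\end{equation}
We construct two priors that these bounds separate but that the data cannot distinguish.

Fix a large constant $\Gamma$, and put $a=\Gamma k^{1-1/m}$, $M=7a\ln k$ and $L=\lceil2\ln k\rceil$. Take the $L+2$ nodes $1$, $1+a$, and $1+j^2M$ for $1\le j\le L$. Give node $z$ the weight $c_z=\prod_{z'\ne z}(z-z')^{-1}$. These weights alternate in sign and annihilate polynomials of degree at most $L$. Direct computation gives
\[
\frac{|c_{1+j^2M}|}{|c_1|}=\frac{2a}{j^2M-a}\cdot\frac{L!^2}{(L-j)!\,(L+j)!}\le\frac{4a}{j^2M}.
\]
Normalizing the weights of each sign gives probability measures $\pi_0$ and $\pi_1$ with equal moments up to order $L$, where $\pi_0$ is the one charging $1$. Then
\[
\pi_0(z>1)\le7a/M=1/\ln k,\qquad\pi_1(z>a)=1 .
\]
Under prior $h\in\{0,1\}$, let the $W_{xy}$ be independent, equal to $z$ with probability $\pi_h(z)/z$, and equal to $0$ otherwise. They have mean $1$, and their first $L+1$ moments do not depend on $h$. They are bounded by $2L^2M=O(k^{1-1/m}\ln^3k)$. Put $p=W/\sum W$.

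The following statements hold with probability tending to one. By Chernoff's bound, all row and column sums of $W$ lie in $[3k/4,5k/4]$, so all marginal probabilities are at most $2/k$. Under prior $1$, every row also has at most $2k/a$ nonzero cells. Hence
\[
F(p)\ge\ln(k/2)-m\ln(2k/a)=m\ln(\Gamma/2)-\ln2 .
\]
Under prior $0$, $\E(W_{xy}\ln W_{xy})=\int\ln z\,d\pi_0\le1$ for large $k$. By Chebyshev's inequality, the average of $W\ln W$ over the cells is at most $1+o(1)$. Mutual information is at most the divergence from the uniform table, so $I(p)\le\frac43+\ln\frac43+o(1)\le2$ and $F(p)\le2m$. For large $\Gamma$ the two ranges of $F$ are more than $2\varepsilon$ apart.

Let $n_0=\lfloor k^2/(160LM)\rfloor$, which has order $k^{1+1/m}/\ln^2k$. Observe independent Poisson counts with means $4n_0W_{xy}/k^2\le L/20$. Expand the Poisson probabilities in powers of the mean. The matched moments cancel, so the two laws of one count are at total variation distance at most $\sum_{j>L}(L/10)^j/j!\le3^{-L}$. The two laws of the whole array are at distance at most $k^23^{-L}\to0$.

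Given $W$, the counts provide an independent sample from $p$, of size at least $n_0$ with probability tending to one. If $n_F(k,\varepsilon)\le n_0$, we could identify each prior with probability at least $2/3-o(1)$. This is a contradiction.

(b) The case $\alpha=1$ is covered by (a). For $\alpha<1$, use the same priors and the same events. Under prior $0$, $I_{m,\alpha}\le I_m\le2m$, so $S(p)\ge e^{-\gamma}$.

Under prior $1$, take any admissible triple and any $t>0$. The rows with $\mu_x>t/k$ and the columns with $\nu_y>t/k$ carry $p$-mass at most $4/t$. On the rest of the support, Cauchy--Schwarz and $\|A\|_2\le k^{1/2-1/(2m)}$ give
\[
\sum r\le(t/k)\,(2k^2/a)^{1/2}\|A\|_2\le t\sqrt{2/\Gamma}.
\]
By \eqref{holder}, $S(p)\le(4/t)^\alpha+(t\sqrt{2/\Gamma})^\gamma$. Choosing first $t$ and then $\Gamma$ makes this at most any prescribed $\eta>0$.

Form a block diagonal $2k\times2k$ table $\tilde p$. One block is $\tau p$, where $\tau^\alpha=k^{-\gamma/(2m)}/\eta$. The other is the uniform diagonal table, with total mass $1-\tau$. An admissible triple restricted to a block remains admissible, so Theorem~\ref{thm-prop}(b) gives
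\[
\tau^\alpha S(p)\le S(\tilde p)\le\tau^\alpha S(p)+k^{-\gamma/(2m)} .
\]
The values of $S(\tilde p)$ under the two priors thus differ by a factor of at least $e^{-\gamma}/(2\eta)$. For small $\eta$, the values of $I_{m,\alpha}(\tilde p)$ differ by more than $2\varepsilon$. With probability tending to one, $n_0$ observations from $p$ suffice to simulate $\lfloor n_0/(2\tau)\rfloor$ observations from $\tilde p$. That many are therefore insufficient, and $n_0/\tau$ has order $K/\ln^2k$. Monotonicity of $n_F$ in $k$ covers odd sizes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nogo}]
(a) Pair the rows, and give the two rows in each pair opposite signs $\xi_x$, independently at random. Choose column signs $\zeta_y$ in the same way, and let $p_{xy}=(1+\xi_x\zeta_y)/k^2$. Then $\xi_X=\zeta_Y$ is a fair bit, so $F(p)\ge d$. The uniform table has $F=0$.

Let $V$ and $V'$ be independent sums of $k/2$ fair signs. For $n\le k/5$, the chi-square divergence of the mixed sample law from the uniform one satisfies
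\[
1+\chi^2=\E\Big(1+\frac{4VV'}{k^2}\Big)^n\le\E\exp\Big(\frac{4n^2V^2}{k^3}\Big)\le\Big(1-\frac{4n^2}{k^2}\Big)^{-1/2}<1.1 .
\]
The total variation distance is below $1/3$. So no test is correct with probability $2/3$ under both hypotheses.

(b) Let $Y$ be a fair sign. Let $\varphi(t)$ be the value of $F$ when $X$ reveals $Y$ with probability $t$ and is otherwise an erasure symbol. Then $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=d$. Draw $t$ with distribution function $\varphi/d$, so that $\varphi(t)$ is uniform on $[0,d]$. Write $t=\sum_{i\ge1}\omega_i2^{-i}$ in binary.

Choose increasing $n_j$ with $j\varepsilon_{n_j}\le4^{-j}d$, and draw independent fair signs $\xi_{il}$. Given these and $t$, define $p$ as follows. Let $X=(i,l,s)$, where $i$ has probability $2^{-i}$, $l$ is uniform on $\{1,\dots,n_i^2\}$, and $s$ is a fair sign. If $\omega_i=1$, let $Y=s\xi_{il}$; otherwise let $Y$ be an independent fair sign. The erasure variable with parameter $t$ is a function of $X$, and given it, $X$ is independent of $Y$. Applying (P2) in both directions gives $F(p)=\varphi(t)$.

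Among $n_j$ observations, some pair $(i,l)$ with $i>j$ is repeated with probability at most $2^{-j}$. Otherwise, after averaging over $\xi$, the observations with $i>j$ have independent fair values of $Y$, whatever $t$ is. So the sample can be coupled, with failure probability at most $2^{-j}$, to one whose law given $t$ depends only on $\omega_1,\dots,\omega_j$. Summing over the $2^j$ values of these digits and using the uniformity of $\varphi(t)$,
\[
P\big(|\hat F_{n_j}-\varphi(t)|\le j\varepsilon_{n_j}\big)\le2^{-j}+2^j\cdot\frac{2j\varepsilon_{n_j}}{d}\le3\cdot2^{-j}.
\]
The Borel--Cantelli lemma and Fubini's theorem give the required fixed $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorems~\ref{thm-prop}, \ref{thm-upper} and \ref{thm-lower}(a) give the first statement. For the second, Theorem~\ref{thm-nogo}(a) bounds every exponent below by $1$. The measures $I_{m,3/4}$ are finite everywhere, and their exponents tend to $1$ as $m\to\infty$.
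\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-clt}]
The hypothesis gives $I_m\le H(X)<\infty$, and Lemma~\ref{lem-exp} gives $\sum p\iota^2<\infty$. Jensen's inequality for the size-biased count in each cell yields
\[
\sqrt n\,\E D(\hat p\|p)\le\sum_{x,y}\sqrt n\,p_{xy}\ln\Big(1+\frac1{np_{xy}}\Big).
\]
Each term tends to zero and is at most $\sqrt{p_{xy}}$, so the sum tends to zero. The marginal divergences in \eqref{expand} are at most $D(\hat p\|p)$. Hence
\[
\Big|\hat I_m-2m\sum\hat p\,\iota\Big|\le2mD(\hat p\|p)=o_P(n^{-1/2}).
\]
Since $2m\sum p\iota=I_m$, the classical central limit theorem gives the first claim.

By \eqref{expand} again, $D(\hat p\|G\circ\hat A)\le2D(\hat p\|p)\to0$ in probability. The last part of Lemma~\ref{lem-exp} then shows that $\hat A_{xy}\to p_{xy}/G_{xy}=A_{xy}$ in probability in each cell of the support. So the empirical version $\hat\iota_{xy}$ converges in probability to $\iota_{xy}$. For any set $E$ of cells, Lemma~\ref{lem-exp} applied to $\hat p$ gives
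\[
\E\sum_E\hat p\,\hat\iota^2\le3\sum_E\E\sqrt{\hat p}\le3\sum_E\sqrt p .
\]
The tails are therefore uniformly negligible, and $\hat\sigma_m^2\to\sigma_m^2$ in probability. Slutsky's theorem gives the second claim.
\end{proof}

\end{document}
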